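# Splitting Complete Classes by Nearest Neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Stephan showed that a class which is complete for explanatory learning, under strong or under weak reducibility, can be split by a classifier into two classes which are complete in the same sense. The difficult half of their result is the one for weak reducibility, and a simpler proof of it is given here. Either membership of a single number already splits the class, or the class contains an effective sequence of languages converging to a set outside the class. In the second case one classifies a language by the parity of the index of its nearest neighbour in this sequence. The proof needs no normal form for learners, and the classifier does not run a learner at all. Moreover, the classifier converges on all texts for all sets with at most one exception, which is best possible.

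## 1 Introduction

In a convergent sequence of distinct points, the terms of even index and those of odd index are hard to tell apart only near the limit. Once the limit is removed from the space, one can separate them by asking which term is nearest. This paper applies that observation to mitoticity, the property of being divisible into two parts which are each as complex as the whole. Mitoticity was studied by Ladner [10] for recursively enumerable sets and by Ambos-Spies [1] in complexity theory. Jain and Stephan [9] brought it to inductive inference. The following terminology is needed to state their result.

- A *language* is a recursively enumerable subset of $\mathbb N$, and a *class* is a set of languages. An acceptable numbering $W_0,W_1,\ldots$ of the languages and a recursive pairing function $\langle\cdot,\cdot\rangle$ are fixed. $W_{e,s}$ is the finite part of $W_e$ enumerated within $s$ steps.
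- *Strings* and *texts* are the finite and the infinite sequences over $\mathbb N\cup\{\#\}$. The *content* of a sequence is the set of numbers in it, and a text *for* $L$ is one with content $L$. The prefix of $T$ of length $s$ is $T[s]$, and $\sigma\preceq\tau$ means that $\tau$ extends $\sigma$.
- A *learner* is a recursive function $M$ from strings to numbers. It *converges* on $T$ to $e$ if $M(T[s])=e$ for almost all $s$. It *(explanatorily) learns* a class if, on each text for each member $L$, it converges to an index for $L$ [6]. For instance, conjecturing the data seen so far learns the class $\mathcal D$ of all finite sets.
- A *classifier* is a recursive function from strings to $\{0,1\}$, with convergence defined in the same way.

Classes are compared by the reducibilities of Jain and Sharma [8], which go back to Freivalds, Kinber and Smith [4]. A general recursive operator is a computable map from infinite sequences to infinite sequences which is defined on every input.

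- $\mathcal L\le_{weak}\mathcal H$ means that there are general recursive operators $\Theta,\Psi$ with the following property. For every text $T$ for a language $L\in\mathcal L$, the sequence $\Theta(T)$ is a text for some $H\in\mathcal H$, and $\Psi$ maps every sequence converging to an index for $H$ to a sequence converging to an index for $L$.
- $\mathcal L\le_{strong}\mathcal H$ means that, in addition, $H$ depends only on $L$. It is then denoted by $\Theta(L)$.

A class is *complete* for one of these reducibilities if it is learnable and every learnable class reduces to it.

**Definition 1** (Jain and Stephan [9]). A *splitting* of $\mathcal L$ is a partition into two infinite classes $\mathcal L_0,\mathcal L_1$ for which some classifier converges to $a$ on all texts for members of $\mathcal L_a$, for $a=0,1$. The class $\mathcal L$ is *strongly (weakly) mitotic* if it has a splitting whose halves are both equivalent to $\mathcal L$ under $\le_{strong}$ ($\le_{weak}$).

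The main result of [9] says that completeness for either reducibility implies the corresponding form of mitoticity. The strong half [9, Theorem 3] already has a short proof. That argument is included in Section 2 so that the whole result is proved here, and no novelty is claimed for it.

The weak half [9, Theorem 7] is where the work lies. Its original proof, the only earlier one known to the author, has three parts. First, building on Blum and Blum [2] and Fulk [5], the learner is put into a normal form: it is prudent, order independent, and converges to any index which it outputs infinitely often. Second, a reduction is rebuilt by a stage construction which monitors the learner on the text being produced. This forces the final index to exceed the time at which the last new input datum appears. Third, the classifier uses this bound to simulate the learner on finitely many candidate texts.

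Section 3 dispenses with all three parts. It works with an arbitrary learner and imposes no condition on the size of its indices. The candidate languages are found by plain search, and the classifier compares them directly with the data.

Some ingredients are familiar. Recording the conjectures of a learner in finite data, as in Proposition 5, is the usual device of completeness proofs [4, 8]. Jain, Kinber and Wiehagen [7] characterize complete classes by related density conditions. The final division by parity also occurs in [9]. The one diagonal argument below is in the style of Gold [6], and the nearest neighbour rule is a variant of his identification by enumeration. The case distinction and the sequence approaching a missing limit have non-effective counterparts in de Brecht's work on countably based spaces [3, Lemmas 3.3 and 3.4, Theorem 4.3]. No result of these papers is assumed in the proofs of the two theorems.

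**Remark 2.** For an operator $\Theta$ and a string $\sigma$, let $\Theta(\sigma)$ be the initial part of the output computed from $\sigma$ within $|\sigma|$ steps. This map on strings is recursive and preserves $\preceq$, and $\Theta(T)$ is the union of the strings $\Theta(T[s])$.

A reduction $(\Theta,\Psi)$ sends texts for different members of the class being reduced to texts for different languages. Otherwise $\Psi$, given a constant sequence of indices for the common image, would converge to an index for two different sets. Hence every complete class is infinite, as $\mathcal D$ reduces to it.

Reductions can be composed, and the identity reduces a subclass to the whole class. So, to show that a complete class $\mathcal L$ is mitotic, it suffices to partition it by a classifier and to reduce $\mathcal L$ to each of the two parts.

## 2 Strongly Complete Classes

For strong reducibility, a test for one number always suffices. The proof is that of Jain and Stephan.

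**Theorem 3.** *If $\mathcal L$ is complete for $\le_{strong}$, then $\mathcal L$ is strongly mitotic.*

**Proof.** Let $I$ be the set of even numbers and $J=I\cup\{1\}$. Let $\mathcal K$ consist of $I$, $J$ and the sets
$$A_L=\{2y+2:y\in L\},\qquad B_L=J\cup\{2y+3:y\in L\}\qquad(L\in\mathcal L).$$
This class is learnable. By watching for $0$, for $1$ and for an odd number above $1$, one finds in the limit which of the four forms the input has. For $A_L$ and $B_L$, one decodes a text for $L$, applies a learner for $\mathcal L$ and translates its conjectures back.

Fix a strong reduction $(\Theta,\Psi)$ from $\mathcal K$ to $\mathcal L$. If $X\subseteq Y$ are in $\mathcal K$, then every prefix of a text for $X$ begins a text for $Y$, so $\Theta(X)\subseteq\Theta(Y)$. Together with Remark 2, this gives
$$\Theta(A_L)\subseteq\Theta(I)\subsetneq\Theta(J)\subseteq\Theta(B_L).$$
Choose $x\in\Theta(J)-\Theta(I)$ and classify by whether $x$ has appeared. The maps $L\mapsto A_L$ and $L\mapsto B_L$ give strong reductions from $\mathcal L$ to $\mathcal K$. Composing them with $(\Theta,\Psi)$ reduces $\mathcal L$ strongly to $\{H\in\mathcal L:x\notin H\}$ and to $\{H\in\mathcal L:x\in H\}$, respectively. □

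## 3 Weakly Complete Classes

Let $\mathcal L$ be complete for $\le_{weak}$. Fix any learner $M$ for $\mathcal L$ and any weak reduction $(\Theta,\Psi)$ from $\mathcal D$ to $\mathcal L$.

**Definition 4.** For a string $\sigma$, let
$$F(\sigma)=\mathrm{content}(\Theta(\sigma)),\qquad H(\sigma)=\mathrm{content}(\Theta(\sigma\#^\infty)).$$
The string $\sigma$ has *label* $e$ if its largest number is of the form $\langle e,k\rangle$.

Each $H(\sigma)$ belongs to $\mathcal L$, and strings with different contents give different languages by Remark 2. Any string can be given the label $e$ by appending a sufficiently large number $\langle e,k\rangle$.

**Proposition 5.** *Let $\mathcal H\subseteq\mathcal L$ and let $\rho$ be a string. Suppose that from every $\sigma\succeq\rho$ and every $e$ one can compute a string $\tau\succeq\sigma$ with label $e$ and $H(\tau)\in\mathcal H$. Then $\mathcal L\le_{weak}\mathcal H$.*

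**Proof.** Given a text $T$, write a text $S$, beginning with $\rho$. At step $s$, append $\#$. If $s=0$ or $M(T[s])\ne M(T[s-1])$, also extend the current string by the given procedure, with $e=M(T[s])$. The translation of $T$ is $\Theta(S)$.

If $T$ is a text for $L\in\mathcal L$, then $M$ converges on $T$ to an index $e$ for $L$. Thus $S=\tau\#^\infty$, where $\tau$ has label $e$, and $\Theta(S)$ is a text for $H(\tau)\in\mathcal H$. If $E$ converges to an index for $H(\tau)$, then $\Psi(E)$ converges to an index for the finite set $\mathrm{content}(\tau)$. So the first components of the numbers $\max(W_{\Psi(E)(s),s}\cup\{0\})$ converge to $e$. This is the required translation of $E$. □

**Theorem 6.** *If $\mathcal L$ is complete for $\le_{weak}$, then $\mathcal L$ is weakly mitotic. The classifier can be chosen to converge on every text for every subset of $\mathbb N$, with at most one exceptional set.*

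**Proof.** Let $Z=\bigcup_\sigma F(\sigma)$, where $\sigma$ ranges over all strings. This set is recursively enumerable. Let $Z_0\subseteq Z_1\subseteq\cdots$ be a recursive enumeration of it by finite sets.

*Case 1: There are $x\in Z$ and a string $\rho_0$ such that $x\notin F(\sigma)$ for all $\sigma\succeq\rho_0$.*

Choose $\rho_1$ with $x\in F(\rho_1)$. The classifier which tests whether $x$ has appeared converges on every text, and it partitions $\mathcal L$ into
$$\mathcal L_0=\{L\in\mathcal L:x\notin L\},\qquad \mathcal L_1=\{L\in\mathcal L:x\in L\}.$$
Every $\tau\succeq\rho_a$ has $H(\tau)\in\mathcal L_a$. So Proposition 5 applies to both parts, with the procedure which just appends a label.

*Case 2: Case 1 fails.*

Then, by treating one element of $Z_n$ at a time, one obtains:
$$\text{for all }\sigma\text{ and }n\text{ there is }\tau\succeq\sigma\text{ with }Z_n\subseteq F(\tau).\tag{1}$$

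**The set $Z$ is not in $\mathcal L$.** Every string $\sigma$ begins texts for two different finite sets, and $M$ converges to different indices on their images under $\Theta$. Hence $\sigma$ has an extension $\tau$ with $M(\Theta(\tau))\neq M(\Theta(\sigma))$. Alternate such extensions with those given by (1) for $n=0,1,2,\ldots$. The result is a text $S$ such that $\Theta(S)$ is a text for $Z$ on which $M$ diverges.

**Construction of the classifier.** Let $(\sigma_j,e_j)_{j\in\mathbb N}$ be a recursive list of all pairs of a string and a number. Define strings $\tau_0,\tau_1,\ldots$ as follows. For $n\in\{2j,2j+1\}$, search for $\tau\succeq\sigma_j$ with $Z_n\subseteq F(\tau)$, which exists by (1). Obtain $\tau_n$ by appending to $\tau$ a number $\langle e_j,k\rangle$ greater than all numbers in $\tau,\tau_0,\ldots,\tau_{n-1}$.

Put $H_n=H(\tau_n)$ and $H_{n,s}=F(\tau_n\#^s)$. The strings $\tau_n$ have different contents, so the $H_n$ are pairwise distinct members of $\mathcal L$. The finite sets $H_{n,s}$ increase with $s$ to $H_n$, and
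$$Z_n\subseteq H_{n,s}\subseteq H_n\subseteq Z.\tag{2}$$

Let $\delta(X,Y)$ be the least number on which the sets $X$ and $Y$ differ, with $\delta(X,X)=\infty$. On input $T[s]$, the classifier selects the least $n\le s$ which maximizes the *score*
$$\delta(\mathrm{content}(T[s]),H_{n,s})$$
and outputs $n\bmod 2$.

**Verification.** Let $T$ be a text for any set $L\neq Z$. Put $x=\delta(L,Z)$ and choose $m$ with $Z\cap[0,x]\subseteq Z_m$. By (2), all sets $H_{n,s}$ and $H_n$ with $n\ge m$ agree with $Z$ on $[0,x]$. Hence, as soon as $T[s]$ contains all of $L\cap[0,x]$, every $n\geq m$ has the same score $x=\delta(L,H_n)$. Ties go to the least index, so from then on no $n>m$ is selected.

For each of the finitely many $n\le m$, the score is eventually equal to $\delta(L,H_n)$ if $H_n\ne L$. It tends to infinity if $H_n=L$, which happens for at most one $n$. Therefore the selected index converges to
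$$r(L)=\text{the least }n\text{ which maximizes }\delta(L,H_n).$$
This number does not depend on the text, and $r(H_n)=n$.

As $Z\notin\mathcal L$, the classifier partitions $\mathcal L$ into the classes $\mathcal L_a=\{L\in\mathcal L:r(L)\bmod 2=a\}$ for $a=0,1$. Given any pair $(\sigma_j,e_j)$, the string $\tau_{2j+a}$ extends $\sigma_j$, has label $e_j$ and satisfies $H(\tau_{2j+a})\in\mathcal L_a$. Proposition 5, with $\rho$ empty, yields $\mathcal L\le_{weak}\mathcal L_a$ for both values of $a$.

In either case, $\mathcal L$ is weakly mitotic by Remark 2. □

Jain and Stephan [9] point out that classifiers which converge on all texts would be too weak to split some natural classes. The next example shows in this way that neither Case 2 nor the one exceptional set can be removed.

**Example 7.** *The class $\mathcal I=\{\{0,1,\ldots,n\}:n\in\mathbb N\}$, which is complete for $\le_{weak}$ by [8], has no splitting whose classifier converges on all texts for $\mathbb N$.*

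**Proof.** Let $C$ converge on all texts for $\mathbb N$. Then there is a string $\sigma$ such that $C(\tau)=C(\sigma)$ for all $\tau\succeq\sigma$. Otherwise one could alternately force a change of $C$ and append the next natural number, obtaining a text for $\mathbb N$ on which $C$ diverges. Almost all members of $\mathcal I$ have a text beginning with $\sigma$. So if $C$ partitions $\mathcal I$, one of the two parts is finite. □

## References

1. Klaus Ambos-Spies. P-mitotic sets. In *Logic and Machines*, Lecture Notes in Computer Science, pages 1–23. Springer, 1984.
2. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
3. Matthew de Brecht. A generalization of a theorem of Hurewicz for quasi-Polish spaces. *Logical Methods in Computer Science*, 14(1), 2018. arXiv:1711.09326.
4. Rusins Freivalds, Efim Kinber and Carl Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.
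5. Mark Fulk. Prudence and other conditions on formal language learning. *Information and Computation*, 85:1–11, 1990.
6. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
7. Sanjay Jain, Efim Kinber and Rolf Wiehagen. Language learning from texts: degrees of intrinsic complexity and their characterizations. *Journal of Computer and System Sciences*, 63:305–354, 2001.
8. Sanjay Jain and Arun Sharma. The intrinsic complexity of language identification. *Journal of Computer and System Sciences*, 52:393–402, 1996.
9. Sanjay Jain and Frank Stephan. Mitotic classes in inductive inference. *SIAM Journal on Computing*, 38, 2008. Conference version: Mitotic classes, COLT 2007, doi:10.1007/978-3-540-72927-3_17.
10. Richard Ladner. Mitotic recursively enumerable sets. *The Journal of Symbolic Logic*, 38:199–211, 1973.
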